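\documentclass[10pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bX}{\mathbf{X}}
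\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pone}{\mathbb{P}_1}
\newcommand{\FDR}{\mathrm{FDR}_{\mathrm{rep}}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\Pow}{\mathrm{Pow}}
\allowdisplaybreaks

\title[When can covariates help a replicability analysis?]{When can covariates help a replicability analysis under arbitrary within-study dependence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A replicability analysis looks for features that carry a signal in at least $u$ of $n$ independent studies. Suppose that its false discovery rate must be at most $q$ whatever the dependence within each study and whatever the non-null distributions. We ask how much power can then be gained from a covariate whose effect is unknown.

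We answer this in a sparse asymptotic model with exchangeable studies, in which features that replicate in every study occupy a few unknown levels of a categorical covariate. The gain is all or nothing, and it is decided by the information that $n-1$ studies carry about those levels. When this information exceeds a polylogarithmic bound, a leave-one-study-out filter with finite-sample error control has the limiting power of an oracle that knows the levels, to within $q$. When it is below an inverse polylogarithmic bound, no valid procedure gains more than $O(q)$ in limiting power over ignoring the covariate, even if the $n$ studies together identify the levels perfectly. The proof uses secret sharing to let independent studies forge a cluster of replicated signals. For Gaussian statistics we obtain the exact discovery boundary at every $u$, which shows a sharp loss of power at $u=n$ when signals are sufficiently sparse.
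\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Findings from high-throughput experiments carry more weight when several independent studies support them. Certifying this for thousands of features at once costs power, and it is natural to try to recover some of it from side information such as gene annotations. The difficulty is that features in the same study are dependent in ways that are seldom known. A batch effect can make the null $p$-values of an entire pathway small together, and a method that learns from annotations will then favor that pathway. In this paper we determine, in a sparse model, when independent studies remove this difficulty and when they cannot.

Consider $n\ge 2$ studies of the same $m$ features, and write $[\ell]\equiv\{1,\dots,\ell\}$. Study $j$ supplies a $p$-value $p_{ij}$ for a base null hypothesis $H_{ij}$ about feature $i$. Given a replicability level $u\in[n]$, put
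\[
k\equiv n-u+1 .
\]
The \emph{partial conjunction} (PC) null $H_i^{u/[n]}$ of \citet{BH08} says that at least $k$ of $H_{i1},\dots,H_{in}$ are true. If $\cH^{u/[n]}$ is the set of features whose PC null holds, a rejection set $\cR\subseteq[m]$ has false discovery proportion and false discovery rate
\[
\FDP_u(\cR)\equiv\frac{|\cR\cap\cH^{u/[n]}|}{|\cR|\vee1},
\qquad \FDR(\cR)\equiv\E[\FDP_u(\cR)].
\]

The ParFilter of \citet{TL25} brings covariates to this problem. It partitions the studies into groups, filters the features in each group using the other groups, and trains hypothesis weights on the covariates. Their Theorem~3.6 controls $\FDR$ under arbitrary within-study dependence. It requires a harmonic correction, and it requires that a group's weights never use that group's own $p$-values (their Condition~4(b)). This version had low power in their simulations. They ask for optimal weights with an oracle inequality, and for an $e$-value version with better power under dependence. They also point to an unexplained fall in the power of PC tests at $u=n$.

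Behind these questions is a more basic one. Is holding out a study only a convenient way to prove validity, or does it mark the limit of what any valid procedure can learn? We study this in the model of Section~\ref{sec:model}. There the studies are exchangeable, the covariate is categorical, and sparse signals present in all $n$ studies are confined to a vanishing fraction of its levels. A number $I_N$ measures how well $n-1$ studies distinguish such a level from an ordinary one. Our contributions are as follows.

\begin{enumerate}[(i)]
\item \emph{What cannot be learned with one study held out cannot be used.} If $I_N$ is small, every procedure that controls $\FDR$ at level $q$ under arbitrary within-study dependence has limiting power at most $O(q)$ above that of a procedure that discards the covariate (Theorem~\ref{thm:main}(ii)). The procedure may be randomized and may know all parameters of the model. As in \citet{TL25}, validity is required without any restriction on the non-null distributions. The loss is due entirely to dependence, since oracle power remains attainable when validity is required only for independent $p$-values (Proposition~\ref{prop:indep}).

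\item \emph{What can be learned with one study held out can be used in full.} We give a leave-one-study-out (LOSO) filter that controls $\FDR$ in finite samples, for all $u$ at once, with no partition of the studies to choose (Theorem~\ref{thm:fdr}). If $I_N$ is large, its limiting power is within $q$ of that of an oracle that knows the relevant levels and may assume independence (Theorem~\ref{thm:main}(i)). The two conditions on $I_N$ differ by a polylogarithmic factor, and the same filter is optimal up to $O(q)$ under both.

\item \emph{An exact phase diagram.} For Gaussian statistics, with all non-replicated signal patterns equally common, we find the signal strength at which discovery becomes possible (Corollary~\ref{cor:gauss}). For $u<n$ this threshold stays bounded as the relevant levels become rarer. For $u=n$ and sufficiently sparse signals it grows without bound.
\end{enumerate}

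The main technical contribution is the proof of (i). Worst-case constructions for dependent $p$-values, such as those of \citet{Hommel83} and \citet{GuoRao08}, couple all the $p$-values freely and are aimed at a given procedure. Here the studies must remain independent, yet they must produce a false cluster of signals at the same randomly chosen level, and no test may be able to tell the result from genuine data. We achieve this with additive secret sharing \citep{Shamir79,KGH83}.

The ingredients of the LOSO filter are known. Screening each study with the others comes from \citet{BogHel13,BogHel18} and \citet{TL25}; see also the cross-screening of \citet{ZSR18}. The final step is the e-BH procedure of \citet{WangRamdas22}, used with a bound on the sum of the null expectations as in \citet{RenBarber24}, and it rests on the self-consistency idea of \citet{BR08}. What is new in (ii) is the optimality.

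The closest single-study result is due to \citet{IH21}. They learn weights under arbitrary dependence within folds of features, provided that the folds are independent of each other; we assume no such folds. \citet{RvdW09} and \citet{Durand19} study optimal weights when the features are independent or weakly dependent. For PC nulls, the AdaFilter \citep{AdaFilter}, the joint mirror procedure \citep{JM} and the method of \citet{LiuLin26} gain power from the composite form of the null, with FDR guarantees that are asymptotic or require independent features. The e-Filter of \citet{eFilter} addresses dependence between studies, and \citet{Zhang26} shows that mirror thresholds can fail under dependence. We know of no earlier limit on covariate adaptation that covers all procedures valid under within-study dependence.

Section~\ref{sec:setup} defines the class of procedures and the model. Section~\ref{sec:loso} presents the filter and the main results. Section~\ref{sec:examples} works out two signal families, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the appendices.

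\subsection{Additional notation}
We write $\bP=(p_{ij})$ for the $m\times n$ matrix of $p$-values, $\bP_{\cdot(-j)}$ for this matrix without column $j$, and $\bP_{i(-j)}$ for the $i$th row of the latter. The covariates $\bX$ are treated as fixed. The relation $\preccurlyeq$ is coordinatewise, $a\vee b$ and $a\wedge b$ are the maximum and minimum, and $\Z_K$ denotes the integers modulo $K$. The letter $C$ denotes finite constants that do not depend on the asymptotic index $N$.

\section{Multiple testing under within-study dependence}\label{sec:setup}

A \emph{configuration} specifies which base nulls are true and the law of $\bP$.

\begin{definition}[Robust procedure]\label{def:robust}
A configuration is admissible if the columns of $\bP$ are mutually independent and $\Pr(p_{ij}\le t)\le t$ for all $t\in[0,1]$ whenever $H_{ij}$ is true. A possibly randomized procedure is robust at level $q$ if $\FDR\le q$ in every admissible configuration.
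\end{definition}

This is the guarantee in Theorem~3.6 of \citet{TL25}. By conditioning, it extends to mixtures of admissible configurations.

\subsection{A model for measuring power}\label{sec:model}
Validity will not depend on any model. To compare power we use a sequence of models indexed by $N\to\infty$, with $n$, $u$, $\beta\in(0,1)$ and $\gamma>0$ fixed.

\begin{assumption}[Sparse stratified model]\label{ass:model}
The covariate divides the features into $GM$ strata of size $N$, where $G=\lceil N^\gamma\rceil$ and $1\le M\le N^{O(1)}$. Thus $m=GMN$. An unobserved, uniformly random set $\cE$ of $M$ strata is enriched, and the other strata are ordinary. Given $\cE$, the features are generated independently as follows.
\begin{enumerate}[(a)]
\item Feature $i$ has a set $T_i$ of studies in which it is non-null. In an ordinary stratum, $T_i=T$ with probability $\pi_{|T|}$ for each $T\subseteq[n]$ with $|T|<u$. Here $\pi_0\ge\dots\ge\pi_{u-1}\ge0$ and $\sum_{t<u}\binom nt\pi_t=1$.
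\item In an enriched stratum, $T_i=[n]$ with probability $\varepsilon=N^{-\beta}$. Otherwise $T_i$ is drawn as in (a).
\item Given $T_i$, the $p_{ij}$ are independent. They are uniform for $j\notin T_i$, and have a positive non-increasing density $f$ on $(0,1)$ for $j\in T_i$.
\end{enumerate}
\end{assumption}

The density $f$ and the probabilities $\pi_t$ may vary with $N$, and no parametric form is imposed on them.

\begin{assumption}[Limiting strengths]\label{ass:limit}
For each $t<u$, $-\log_N\pi_t\to\alpha_t\in[0,\infty]$. If $p$ has density $f$, then $\log_Nf(p)$ converges in distribution to a random variable $\xi$ with $0<\xi<\infty$ almost surely.
\end{assumption}

Note that $\pi_0\ge2^{-n}$, so $\alpha_0=0$. Given the $T_i$, the model is an admissible configuration. Let $\cI\equiv\{i:T_i=[n]\}$ be the set of replicated features. The power of a procedure and the best robust power are
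\[
\TPR(\cR)\equiv\E\left[\frac{|\cR\cap\cI|}{|\cI|\vee1}\right],
\qquad
\Pow_N(q)\equiv\sup\{\TPR(\cR):\cR\text{ is robust at level }q\}.
\]
Procedures in this supremum may depend on everything in the model except $\cE$ and the $T_i$.

Two quantities describe $\Pow_N(q)$. For $z\in\mathbb R^n$ with ordered coordinates $z_{(1)}\le\dots\le z_{(n)}$, and independent copies $\xi_1,\dots,\xi_n$ of $\xi$, let
\begin{equation}\label{eq:Psi}
\Delta(z)\equiv\min_{0\le t<u}\{\alpha_t+z_{(1)}+\dots+z_{(n-t)}\},
\qquad
\Psi(c)\equiv\Pr\{\Delta(\xi_1,\dots,\xi_n)>c\}.
\end{equation}
Let $\overline\Psi(c)$ be the same probability with $\ge$ in place of $>$. The two agree for all but countably many $c$. Roughly, $\Psi(c)$ is the fraction of replicated features whose evidence overcomes prior odds of $N^{-c}$. The prior odds are about $N^{-\beta}$ inside an enriched stratum, and about $N^{-\beta-\gamma}$ if the covariate is ignored.

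For $p\in(0,1)^n$ and $T,A\subseteq[n]$, define
\begin{equation}\label{eq:Lambda}
f_T(p)\equiv\prod_{j\in T}f(p_j),\qquad
b_A\equiv\sum_{|T|<u,\ T\cap A=\emptyset}\pi_{|T|}f_T,\qquad
\Lambda_A\equiv\frac{f_{[n]\setminus A}}{b_A}.
\end{equation}
Then $b\equiv b_\emptyset$ is the density of a row in an ordinary stratum. Write $\Pone$ and $\E_1$ for probability and expectation under $f_{[n]}$, the density of a replicated row.

\begin{definition}[Leave-one-study-out information]
$I_N\equiv N\varepsilon\,\E_1\big[1\wedge\varepsilon\Lambda_{\{n\}}\big]$.
\end{definition}

Up to a factor of two, $\Lambda_{\{n\}}$ is the likelihood ratio of a replicated feature against a non-replicated one when only $n-1$ studies are seen. So $I_N$ counts the replicated features in an enriched stratum, discounting each by how recognizable it is from $n-1$ studies. Quantities of this type govern the detection of sparse mixtures \citep{Ingster97,DJ04,CaiWu14}.

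\section{The LOSO filter}\label{sec:loso}

Let $\cT\equiv\{2^{-a}:a=0,1,\dots,\lceil2\log_2m\rceil\}$ be a grid of thresholds. For each study $j$, the other studies spread a unit budget over features and thresholds.

\begin{condition}[Held-out weights]\label{cond:weights}
For each $j\in[n]$, the weights $\nu_j(i,t)\ge0$ are functions of $\bP_{\cdot(-j)}$ and $\bX$ only, and $\sum_{i\in[m]}\sum_{t\in\cT}\nu_j(i,t)\le1$.
\end{condition}

Given such weights, put
\begin{equation}\label{eq:e}
e_{ij}\equiv\frac1n\sum_{t\in\cT}\nu_j(i,t)\,\frac{\one\{p_{ij}\le t\}}{t},
\end{equation}
and let $e_i^u$ be the sum of the $k$ smallest of $e_{i1},\dots,e_{in}$. The \emph{LOSO filter} outputs the largest set $\widehat\cR_u=\cR$ for which
\begin{equation}\label{eq:sc}
e_i^u\ge\frac1{q|\cR|}\qquad\text{for all }i\in\cR .
\end{equation}
A largest set exists because property \eqref{eq:sc} is preserved by unions.

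\subsection{Weights for the LOSO filter}\label{sec:weights}
Any learning method and any type of covariate may be used to meet Condition~\ref{cond:weights}. For a categorical covariate, the following choice needs no knowledge of the model.

\begin{definition}[Default weights]\label{def:weights}
A candidate for study $j$ is a triple $(\bs,a,\bt)$ with $\bs\in\cT^{[n]\setminus\{j\}}$, $a\in\{0,\dots,\lceil\log_2m\rceil\}$ and $\bt\in\cT^n$. Rank the strata by their fraction of features with $\bP_{i(-j)}\preccurlyeq\bs$, breaking ties by label. Keep the top $2^a$ strata, or all of them if there are fewer. Let $\cS$ be the set of features in the kept strata with $\bP_{i(-j)}\preccurlyeq\bt_{-j}$. The candidate adds $1/(B|\cS|)$ to $\nu_j(i,t_j)$ for each $i\in\cS$, where $B=O((\log m)^{2n})$ is the number of candidates.
\end{definition}

\subsection{Main theoretical results}\label{sec:main}

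\begin{theorem}[$\FDR$ control under arbitrary within-study dependence]\label{thm:fdr}
Under Condition~\ref{cond:weights}, every admissible configuration satisfies
\[
\E\Big[\max_{u\in[n]}\FDP_u(\widehat\cR_u)\Big]\le q .
\]
In particular, the LOSO filter is robust at level $q$ for each $u$.
\end{theorem}

\begin{theorem}[The covariate is worth all or nothing]\label{thm:main}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:limit} hold. Fix $q\in(0,1)$, and let $\widehat\cR_u$ use the default weights. Then
\begin{equation}\label{eq:sandwich}
\Psi(\beta+\gamma)\le\liminf_N\TPR(\widehat\cR_u)\le\limsup_N\Pow_N(q)\le\overline\Psi(\beta)+q .
\end{equation}
The left bound also holds if the filter ignores the covariate by always keeping all strata. The right bound also holds for procedures that are told $\cE$ and control $\FDR$ only in the model. Moreover:
\begin{enumerate}[(i)]
\item If $I_N/(\log N)^n\to\infty$, then
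\[
\liminf_N\TPR(\widehat\cR_u)\ge\Psi(\beta).
\]
\item If $I_N(\log N)^2\to0$, then
\[
\limsup_N\Pow_N(q)\le\overline\Psi(\beta+\gamma)+\kappa q ,
\]
where $\kappa=1+\binom n{u-1}$. If $\xi$ is constant, one may take $\kappa=2$.
\end{enumerate}
\end{theorem}

Suppose that $\Psi$ is continuous at $\beta$ and $\beta+\gamma$, and let first $N\to\infty$ and then $q\to0$. The optimal robust power then tends to exactly $\Psi(\beta)$ in case (i) and to exactly $\Psi(\beta+\gamma)$ in case (ii). A term of order $q$ cannot in general be dropped from the upper bounds, because rejecting everything with probability $q$ is robust. The proof of (ii) uses only configurations whose null $p$-values are exactly uniform.

The next result shows that case (ii) does not reflect a lack of information in the data.

\begin{proposition}[No loss under independence]\label{prop:indep}
There is a procedure that has $\FDR\le q$ in every admissible configuration with $mn$ mutually independent $p$-values, and that has $\liminf_N\TPR\ge\Psi(\beta)$ under Assumptions~\ref{ass:model} and~\ref{ass:limit}, whatever the size of $I_N$.
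\end{proposition}

Its proof also shows that, when $\Psi(\beta)>0$, a suitable ranking based on all $n$ studies recovers $\cE$ exactly with probability tending to one. In case (ii), an analyst can therefore see where the signals appear to be and still be unable to use this.

\subsection{How independent studies can forge a replication}
We describe the idea behind Theorem~\ref{thm:main}(ii); the proof is in Appendix~\ref{app:forge}. Label a block of strata by $\Z_K$ and choose a set $J$ of $k$ studies. Each study $j\in J$ privately draws a uniform share $v_j$. Some features in stratum $g$ hold hidden keys $(a_j)_{j\in J}$ that sum to $g$ modulo $K$, and such a feature looks significant in study $j$ when $v_j=a_j$. If matches are rare enough, its $p$-values can still be exactly uniform, so its PC null is true.

All the keys of a feature can match only in the stratum $\sum_{j\in J}v_j$. A cluster of apparent replications thus appears in one random stratum, although no study knows which. The location is hidden as soon as one of these studies is omitted, and a small $I_N$ says that a genuine cluster is hidden in the same way. It remains to cancel the traces left by partial matches, and to reproduce the strongest genuine signals, which null $p$-values cannot imitate.

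\section{Two families of signals}\label{sec:examples}

In this section $\pi_0=\dots=\pi_{u-1}$, so every pattern allowed by the PC null is equally common. In particular, the non-replicated features include near misses with signals in $u-1$ studies.

\subsection{Gaussian statistics}
Let the $p$-values come from one-sided $z$-tests with non-null mean $\sqrt{2r\log N}$, where $r>0$. For $\theta\ge1$ define
\[
\varrho_\theta(\beta)\equiv
\begin{cases}
0, & 0<\beta\le\frac12,\\[2pt]
\frac{\theta}{\theta+1}(2\beta-1), & \frac12<\beta\le\frac{\theta+2}{\theta+3},\\[4pt]
\Big(\sqrt{\beta+\frac{1-\beta}\theta}-\sqrt{\frac{1-\beta}\theta}\Big)^2, & \frac{\theta+2}{\theta+3}<\beta<1 .
\end{cases}
\]
The function $\varrho_1$ is the detection boundary of \citet{Ingster97} and \citet{DJ04}.

\begin{corollary}[Exact discovery boundary]\label{cor:gauss}
In this Gaussian case of Assumption~\ref{ass:model}, define for $u<n$
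\[
r^*_u\equiv\min\left\{\frac{\beta+\gamma}k,\ \max\left\{\frac\beta k,\ \frac{\varrho_\theta(\beta)}{k-1}\right\}\right\},
\qquad\theta=\frac{n-1}{k-1}.
\]
For $u=n$, assume $\beta\ne1/2$, and put $r_n^*\equiv\beta$ if $\beta<1/2$ and $r_n^*\equiv\beta+\gamma$ if $\beta>1/2$. If $r>r_u^*$, the LOSO filter with default weights has $\TPR\to1$. If $r<r_u^*$, then $\limsup_N\Pow_N(q)\le2q$.
\end{corollary}

The oracle's boundary is $\beta/k$. Since $\varrho_\theta(\beta)<\beta$, we have $r_u^*<\beta/(k-1)$ for $u<n$, whatever the value of $\gamma$. At $u=n$ with $\beta>1/2$, the full cost $\gamma$ is paid. For example, $n=4$, $\beta=0.6$ and $\gamma=1$ give the following boundaries.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $u=1$ & $u=2$ & $u=3$ & $u=4$\\
\hline
Oracle that knows $\cE$ & $0.15$ & $0.20$ & $0.30$ & $0.60$\\
Best robust procedure & $0.15$ & $0.20$ & $0.30$ & $1.60$\\
\hline
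\end{tabular}
\end{center}
This is a fall in power at $u=n$ that no robust procedure escapes. Its mechanism differs from that of the covariate-free simulation in \citet[Section~2.1]{TL25}, which concerns particular combined $p$-values. As another example, for a meta-analysis of two studies ($n=2$, $u=1$), the oracle's boundary is attainable exactly when $\beta\le8/9$.

\subsection{Beta densities}
The working model of \citet{TL25} uses non-null densities $f(p)=ap^{a-1}$. Take $a=1/(r\log N)$, so that $\xi$ is exponential with mean $r$.

If $u<n$, then $\Lambda_{\{n\}}\ge N$ whenever every $f(p_j)\ge N$, and this event has $\Pone$-probability bounded away from zero. Hence $I_N$ has order $N^{1-\beta}$, and Theorem~\ref{thm:main}(i) applies for all $\beta$, $\gamma$ and $r$.

If $u=n$, then $\Lambda_{\{n\}}\le1/\pi_{n-1}$ is bounded, so $I_N=O(N^{1-2\beta})$, and $\Psi(c)=e^{-nc/r}$. For $\beta>1/2$, the optimal robust power is therefore $e^{-n(\beta+\gamma)/r}+O(q)$, while the oracle's is $e^{-n\beta/r}+O(q)$.

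\section{Discussion}\label{sec:discussion}

In the model studied here, the rule that a study must not train its own weights costs at most $O(q)$ in limiting power among robust procedures, outside a polylogarithmic window for $I_N$. In the regime of Theorem~\ref{thm:main}(ii), a better learning algorithm cannot help. Progress there requires another study or a further assumption, such as the independent folds of \citet{IH21}.

\subsection{Current limitations}
Theorem~\ref{thm:fdr} is general, but the optimality results assume exchangeable studies, two kinds of strata, and replicated signals that are present in every study. They are first-order results that do not see polylogarithmic factors in the level. The default weights spend such a factor on averaging over candidates. They are designed for the proof, and we make no claim about their power at moderate $m$. Finally, the forged configurations contain non-null $p$-values with degenerate laws. Definition~\ref{def:robust} allows these, but a guarantee that restricted the non-null laws might permit more power.

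\subsection{Future directions}
Exchangeability enters the impossibility proof mainly through Lemma~\ref{lem:hybrid}, and we do not know the answer for studies of very unequal strength. It would also be useful to extend the theory to continuous covariates and to signals whose strength does not grow with $N$.

\begin{thebibliography}{99}
\small
\bibitem[Benjamini and Heller(2008)]{BH08} Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. \emph{Biometrics}, 64, 1215--1222.
\bibitem[Blanchard and Roquain(2008)]{BR08} Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.}, 2, 963--992.
\bibitem[Bogomolov and Heller(2013)]{BogHel13} Bogomolov, M. and Heller, R. (2013). Discovering findings that replicate from a primary study of high dimension to a follow-up study. \emph{J. Amer. Statist. Assoc.}, 108, 1480--1492.
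\bibitem[Bogomolov and Heller(2018)]{BogHel18} Bogomolov, M. and Heller, R. (2018). Assessing replicability of findings across two studies of multiple features. \emph{Biometrika}, 105, 505--516.
\bibitem[Cai and Wu(2014)]{CaiWu14} Cai, T. T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory}, 60, 2217--2232.
\bibitem[Deng et~al.(2023)]{JM} Deng, L., He, K. and Zhang, X. (2023). Joint mirror procedure: controlling false discovery rate for identifying simultaneous signals. arXiv:2304.10866.
\bibitem[Dey et~al.(2025)]{eFilter} Dey, M. et al. (2025). Multiple testing of partial conjunction hypotheses for assessing replicability across dependent studies. arXiv:2511.04130.
\bibitem[Donoho and Jin(2004)]{DJ04} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 962--994.
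\bibitem[Durand(2019)]{Durand19} Durand, G. (2019). Adaptive $p$-value weighting with power optimality. \emph{Electron. J. Stat.}, 13, 3336--3385.
\bibitem[Guo and Rao(2008)]{GuoRao08} Guo, W. and Rao, M. B. (2008). On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference}, 138, 3176--3188.
\bibitem[Harris(1960)]{Harris60} Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 13--20.
\bibitem[Hommel(1983)]{Hommel83} Hommel, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. \emph{Biom. J.}, 25, 423--430.
\bibitem[Ignatiadis and Huber(2021)]{IH21} Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{J. R. Stat. Soc. B}, 83, 720--751.
\bibitem[Karnin et~al.(1983)]{KGH83} Karnin, E., Greene, J. and Hellman, M. (1983). On secret sharing systems. \emph{IEEE Trans. Inform. Theory}, 29, 35--41.
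\bibitem[Liu and Lin(2026)]{LiuLin26} Liu, Y. and Lin, X. (2026). A nearly minimax optimal method for testing a large number of composite null hypotheses. arXiv:2612.05211.
\bibitem[Ren and Barber(2024)]{RenBarber24} Ren, Z. and Barber, R. F. (2024). Derandomised knockoffs: leveraging $e$-values for false discovery rate control. \emph{J. R. Stat. Soc. B}, 86, 122--154.
\bibitem[Roquain and van de Wiel(2009)]{RvdW09} Roquain, E. and van de Wiel, M. A. (2009). Optimal weighting for false discovery rate control. \emph{Electron. J. Stat.}, 3, 678--711.
\bibitem[Shamir(1979)]{Shamir79} Shamir, A. (1979). How to share a secret. \emph{Comm. ACM}, 22, 612--613.
\bibitem[Tran and Leung(2025)]{TL25} Tran, N. and Leung, D. (2025). A covariate-adaptive test for replicability across multiple studies with false discovery rate control. arXiv:2505.15328.
\bibitem[Wang et~al.(2022)]{AdaFilter} Wang, J., Gui, L., Su, W. J., Sabatti, C. and Owen, A. B. (2022). Detecting multiple replicating signals using adaptive filtering procedures. \emph{Ann. Statist.}, 50, 1890--1909.
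\bibitem[Wang and Ramdas(2022)]{WangRamdas22} Wang, R. and Ramdas, A. (2022). False discovery rate control with $e$-values. \emph{J. R. Stat. Soc. B}, 84, 822--852.
\bibitem[Zhang(2026)]{Zhang26} Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
\bibitem[Zhao et~al.(2018)]{ZSR18} Zhao, Q., Small, D. S. and Rosenbaum, P. R. (2018). Cross-screening in observational studies that test many hypotheses. \emph{J. Amer. Statist. Assoc.}, 113, 1070--1084.
\end{thebibliography}

\appendix

\section{Technical lemmas}\label{app:lemmas}

\subsection{Preliminary facts}
We work under Assumptions~\ref{ass:model} and~\ref{ass:limit} with $N$ large, so $\log m=O(\log N)$. From \eqref{eq:Lambda},
\begin{equation}\label{eq:inverse}
\frac1{\Lambda_A(p)}=\sum_{|T|<u,\ T\cap A=\emptyset}\pi_{|T|}\prod_{l\notin T\cup A}\frac1{f(p_l)} .
\end{equation}
We may regard $\Lambda_A$ as a function of the values $y_l=f(p_l)$, $l\notin A$, defined for all positive $y_l$. It is non-decreasing in each $y_l$, and hence non-increasing in $p$. Uniformly for bounded $z$,
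\begin{equation}\label{eq:exponent}
\Lambda_\emptyset=N^{\Delta(z)+o(1)}\qquad\text{at }y=(N^{z_1},\dots,N^{z_n}).
\end{equation}

We use the inequality of \citet{Harris60}: two bounded, coordinatewise non-increasing functions of independent real random variables have non-negative covariance.

By Bernstein's inequality, if $Y$ is a sum of independent indicators, then
\begin{equation}\label{eq:bern}
|Y-\E Y|\le C\big(\sqrt{\E Y\log N}+\log N\big)
\end{equation}
except with probability below any prescribed power of $1/N$. We apply this conditionally on $\cE$ to polynomially many counts at once. It implies $Y\le2\E Y+C\log N$.

Finally, for any $\cR\subseteq[m]$ and $\cW\subseteq\cI$,
\begin{equation}\label{eq:count}
\frac{|\cR\cap\cW|}{|\cI|\vee1}\le\frac{|\cR\cap\cW|}{|\cR|\vee1}+\FDP_u(\cR).
\end{equation}
Indeed, let $x=|\cR\cap\cW|$, $y=|\cR\cap\cI|$ and $v=|\cR\setminus\cI|$. If $x>0$, the left side is at most $x/y\le(x+v)/(y+v)$.

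\subsection{Lemmas on the leave-one-study-out information}

\begin{lemma}[Learning the enriched strata]\label{lem:learn}
Let $A\subseteq[n]$ with $|A|\le1$, and suppose that
\[
N\varepsilon\,\E_1[1\wedge\varepsilon\Lambda_A]\big/(\log N)^{n-|A|+1}\to\infty .
\]
Then there is a nonrandom $\bs\in\cT^{[n]\setminus A}$ with the following property. With probability tending to one, every enriched stratum has more features satisfying $p_{il}\le s_l$ for all $l\notin A$ than any ordinary stratum has.
\end{lemma}

\begin{proof}
The event $\{f(p_l)\ge4\text{ for all }l\}$ has $\Pone$-probability tending to one. By Harris's inequality, restricting $\E_1[1\wedge\varepsilon\Lambda_A]$ to this event loses at most a factor of two. Round each $p_l$, $l\notin A$, up to $\cT$; there are $O((\log N)^{n-|A|})$ possible results. Let $F$ be the distribution function of $f$. By the pigeonhole principle, there are a vector $\bs$ and a point $p$ rounding up to it, with all $f(p_l)\ge4$, such that
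\begin{equation}\label{eq:pigeon}
\frac{N\varepsilon\phi\,(1\wedge\varepsilon\Lambda_A(p))}{\log N}\to\infty,
\qquad\text{where }\phi\equiv\prod_{l\notin A}F(s_l).
\end{equation}
In particular, $\phi\ge1/(N\varepsilon)$. If $s_l$ is the smallest grid point, then $s_l/F(s_l)\le m^{-2}N\varepsilon\le\varepsilon$. Otherwise $F(s_l)\ge p_lf(p_l)\ge s_lf(p_l)/2$. In both cases,
\[
\frac{s_l}{F(s_l)}\le\frac2{f(p_l)}\vee\varepsilon\le\frac12 .
\]
Let $\psi$ be the probability that an ordinary row lies in the box below $\bs$. Then
\[
\frac\psi\phi=\sum_{|T|<u}\pi_{|T|}\prod_{l\notin T\cup A}\frac{s_l}{F(s_l)} .
\]
The term $T=\emptyset$ shows that $\psi/\phi\le1-\pi_0/2\le1-2^{-n-1}$. Using $\pi_{|T|}\le\pi_{|T\setminus A|}$ and \eqref{eq:inverse}, we also get $\psi/\phi\le2^{n+1}/\Lambda_A(p)+\varepsilon$, and so $1\wedge\varepsilon\Lambda_A(p)\le C\varepsilon\phi/\psi$.

The expected count in the box is $N\psi$ for an ordinary stratum and $N\psi+d$ for an enriched one, where $d=N\varepsilon(\phi-\psi)\ge2^{-n-1}N\varepsilon\phi$. By \eqref{eq:pigeon}, both $d/\log N$ and $d^2/(N\psi\log N)$ tend to infinity. The claim follows from \eqref{eq:bern}.
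\end{proof}

The next lemma says that each further study omitted reduces the likelihood ratio by a typical value of $f$, even in the tails.

\begin{lemma}[Omitting several studies]\label{lem:hybrid}
Let $K=K_N\ge1$ be such that $\Pone(f(p_1)\ge K)$ is bounded away from zero. For $A\subseteq[n]$ with $1\le|A|\le k$, put $W_A\equiv\varepsilon K^{|A|-1}\Lambda_A$. Then
\[
N\varepsilon\,\E_1[1\wedge W_A]\le CI_N .
\]
\end{lemma}

\begin{proof}
Fix $j\in A$, and let $\Omega$ be the event that $y_l=f(p_l)\ge K$ for all $l$. On $\Omega$, lower $y_l$ to $K$ for each $l\in A\setminus\{j\}$. This can only decrease $\Lambda_{\{j\}}$, and its numerator becomes $K^{|A|-1}f_{[n]\setminus A}$.

Consider a term of the denominator, indexed by a set $T$. Since $|T|\le u-1\le n-|A|$, the elements of $T\cap A$ can be exchanged for unused elements outside $A$. This keeps $\pi_{|T|}$ unchanged and does not decrease the product of the $y_l$. So each term is at most $b_A$, and $\varepsilon\Lambda_{\{j\}}\ge2^{-n}W_A$ on $\Omega$. By Harris's inequality and the symmetry of the studies,
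\[
\Pone(\Omega)\,\E_1[1\wedge W_A]\le\E_1[(1\wedge W_A)\one_\Omega]\le2^n\,\E_1[1\wedge\varepsilon\Lambda_{\{n\}}].\qedhere
\]
\end{proof}

\section{Proofs of validity, attainability and the oracle bound}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:fdr}}
Let $Z$ be the sum of $e_{ij}$ over all pairs for which $H_{ij}$ is true. For such a pair, $\nu_j(i,t)$ is independent of $p_{ij}$, so $\E e_{ij}\le n^{-1}\sum_t\E\nu_j(i,t)$. Summing gives $\E Z\le1$.

A feature in $\cH^{u/[n]}$ has at least $k$ true base nulls, so $e_i^u$ is at most the sum of $e_{ij}$ over those nulls. By \eqref{eq:sc}, for every $u$,
\[
\FDP_u(\widehat\cR_u)\le q\sum_{i\in\cH^{u/[n]}}e_i^u\le qZ .
\]
Taking the maximum over $u$ and then expectations proves the theorem. \qed

\subsection{Proof of the lower bounds on power in Theorem~\ref{thm:main}}\label{app:power}
We treat two cases together. For the left bound in \eqref{eq:sandwich}, use candidates that keep all strata, and put $c=\beta+\gamma$ and $H=G$. For part (i), use the vector $\bs$ of Lemma~\ref{lem:learn} with $A=\{j\}$ and the integer $a$ with $M\le2^a<2M$, and put $c=\beta$ and $H=1$. In both cases the kept strata include $\cE$ with probability tending to one, and $H/\varepsilon=N^{c+o(1)}\le m$.

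For $\bt\in\cT^n$, let $\psi_j(\bt)$ be the probability that an ordinary row has $\bP_{i(-j)}\preccurlyeq\bt_{-j}$. Since $\pi_t$ is non-increasing in $t$,
\begin{equation}\label{eq:psi}
t_j\psi_j(\bt)\le2\sum_{|T|<u,\ j\notin T}\pi_{|T|}\prod_{l\notin T}t_l .
\end{equation}
Apply \eqref{eq:bern} to the total counts in the first case, and to the counts in each stratum in the second. With probability tending to one, the sets $\cS$ of these candidates satisfy
\begin{equation}\label{eq:S}
|\cS|\le CM\big(NH\psi_j(\bt)+N\varepsilon+\log N\big)\qquad\text{for all }j\text{ and }\bt .
\end{equation}

Fix $\delta\in(0,1-\beta)$, and let $O_\delta\equiv\{z\in(\delta,1/\delta)^n:\Delta(z)>c+\delta\}$. Let $\cW$ be the set of $i\in\cI$ for which $z=(\log_Nf(p_{il}))_{l\in[n]}$ lies in $O_\delta$. For $i\in\cW$, let $\bt$ be its row rounded up to $\cT$. Because $pf(p)\le1$, we have $t_l\le2N^{-z_l}\vee m^{-2}$. Then \eqref{eq:psi} gives $t_j\psi_j(\bt)\le N^{-c-\delta+o(1)}+Cm^{-2}$, and \eqref{eq:S} gives
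\[
\frac{t_j|\cS|}{MN\varepsilon}\le C\Big(\frac H\varepsilon\,t_j\psi_j(\bt)+t_j+\frac{\log N}{N\varepsilon}\Big)\le N^{-\delta+o(1)} .
\]
Feature $i$ belongs to $\cS$ and has $p_{ij}\le t_j$. Since $B=N^{o(1)}$, it follows that
\[
e_{ij}\ge\frac1{nBt_j|\cS|}\ge\frac{N^{\delta/2}}{MN\varepsilon}\qquad\text{for all }i\in\cW\text{ and }j\in[n].
\]

The set $O_\delta$ is open, so $\liminf_N\Pone(z\in O_\delta)\ge w_\delta\equiv\Pr\{(\xi_1,\dots,\xi_n)\in O_\delta\}$. By \eqref{eq:bern}, with probability tending to one, $|\cI|=(1+o(1))MN\varepsilon$ and $|\cW|\ge(w_\delta-o(1))MN\varepsilon$. If $w_\delta>0$, the set $\cW$ then satisfies \eqref{eq:sc}, and so it is contained in $\widehat\cR_u$. Hence $\liminf_N\TPR(\widehat\cR_u)\ge w_\delta$. Finally, $w_\delta\to\Psi(c)$ as $\delta\to0$. \qed

\begin{remark}[Power with dependent features]
Independence across features was used here only through \eqref{eq:bern}. Suppose that, given $\cE$, the features keep their marginal laws and can be split into $D=N^{o(1)}$ classes, each consisting of mutually independent features. H\"older's inequality gives $\E e^{xY/D}\le\exp\{(e^x-1)\E Y/D\}$ for all real $x$, so \eqref{eq:bern} holds with $D\log N$ in place of $\log N$. Both lower bounds on power then remain valid, provided that in part (i) we assume $I_N/(D(\log N)^n)\to\infty$.
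\end{remark}

\subsection{Proof of the upper bounds in \eqref{eq:sandwich}}
The middle inequality follows from Theorem~\ref{thm:fdr}. For the last one, fix $\delta>0$, and let $\cW$ be the set of $i\in\cI$ whose rows satisfy $\varepsilon\Lambda_\emptyset\le N^{-\delta}$. Given $\bP$ and $\cE$, a feature with such a row is replicated with probability at most $2N^{-\delta}$. Thus $\E[|\cR\cap\cW|/(|\cR|\vee1)]\le2N^{-\delta}$ for any procedure based on $\bP$ and $\cE$. If its $\FDR$ in the model is at most $q$, then \eqref{eq:count} yields
\[
\TPR(\cR)\le\Pone(\Lambda_\emptyset>N^{\beta-\delta})+2N^{-\delta}+q .
\]
By \eqref{eq:exponent}, the upper limit of the first term is at most $\overline\Psi(\beta-\delta)$. Let $\delta\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:indep}}
Split every stratum into two fixed halves. For the features in one half, build weights as in Definition~\ref{def:weights} with three changes. Rank the strata using all $n$ columns of the other half, with $\bs\in\cT^n$. Restrict $\cS$ to the present half. Divide the weights by two.

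The weights of each study still sum to at most one, and $\nu_j(i,t)$ is a function of entries other than $p_{ij}$. So the proof of Theorem~\ref{thm:fdr} applies when all entries are independent.

If $\Psi(\beta)>0$, then $\E_1[1\wedge\varepsilon\Lambda_\emptyset]$ is bounded away from zero by \eqref{eq:exponent}. Lemma~\ref{lem:learn} therefore applies with $A=\emptyset$; halving the strata changes only constants. The argument of Appendix~\ref{app:power} with $c=\beta$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}
Write the non-null $z$-statistics as $\sqrt{2\log N}(\sqrt r+v_l)$. Then $\log_Nf(p_l)=r+2\sqrt r\,v_l$, and $v_l$ has density proportional to $N^{-v_l^2}$. Thus $\xi=r$ and $\Delta(\xi_1,\dots,\xi_n)=kr$.

By \eqref{eq:inverse}, $\Lambda_{\{n\}}$ is within constant factors of the minimum of $f_U$ over $U\subseteq[n-1]$ with $|U|\ge k-1$. Laplace's principle gives
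\[
\log_NI_N\to1-\beta+\sup_{v\in\mathbb R^{n-1}}\Big\{-\|v\|^2+0\wedge\Big(\min_U\sum_{l\in U}(r+2\sqrt r\,v_l)-\beta\Big)\Big\}.
\]
The objective is concave and symmetric, so we may take all $v_l$ equal, and their common value may be taken non-negative. For $k=1$ the limit is $1-2\beta$. For $k\ge2$, put $R=(k-1)r$. The limit is then
\begin{multline*}
1-\beta+\sup_{w\ge0}\big\{-\theta w^2+0\wedge(R+2\sqrt R\,w-\beta)\big\}\\
=\begin{cases}
1-2\beta+R(1+1/\theta), & R\le\theta\beta/(\theta+2),\\
1-\beta-\theta(\beta-R)^2/(4R), & \theta\beta/(\theta+2)\le R\le\beta,\\
1-\beta, & R\ge\beta .
\end{cases}
\end{multline*}
This is positive for $R>\varrho_\theta(\beta)$ and negative for $R<\varrho_\theta(\beta)$.

If $r>r_u^*$, then either $kr>\beta+\gamma$, or $kr>\beta$ and $I_N$ grows polynomially. If $r<r_u^*$, then either $kr<\beta$, or $kr<\beta+\gamma$ and $I_N$ decays polynomially. Theorem~\ref{thm:main} gives the claim in all four cases. \qed

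\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:forge}

Assume that $I_N(\log N)^2\to0$. Fix $0<\delta<(1-\beta)/(2n)$ and $0<\tau<1$, and put
\[
s\equiv1+\lceil3\tau^{-1}\log m\rceil,\qquad\eta\equiv1/s .
\]
Constants may depend on $\delta$ and $\tau$. Nothing in the construction depends on the procedure.

\subsection{The signals to be forged}
Choose finitely many disjoint open intervals of length at most $\delta$, with positive left endpoints, such that $\xi$ falls in each with positive probability and in their union with probability at least $1-\delta$. Let $\lambda$ be the largest left endpoint, and let $K$ be the largest power of two not exceeding $G\wedge N^\lambda$. Then
\[
K=N^{\sigma+o(1)},\qquad\sigma\equiv\gamma\wedge\lambda>0,
\]
and Lemma~\ref{lem:hybrid} applies to this $K$.

A \emph{cell} is a product set $\cC=\prod_l\cC_l\subseteq(0,1)^n$, where $\cC_l$ requires $\log_Nf(p_l)$ to lie in one of the chosen intervals. Its \emph{corner} $z$ is the vector of their left endpoints. The $\Pone$-probability of each cell is bounded away from zero. Call a cell \emph{hard} if $\Delta(z)<\beta+\gamma-n\delta$. Since $\Delta$ is non-decreasing, the union $\cB$ of the hard cells satisfies
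\begin{equation}\label{eq:hard}
\limsup_N\Pone(\cB^c)\le\overline\Psi(\beta+\gamma-n\delta)+n\delta .
\end{equation}

Let $\cC$ be any cell, and let $1\le|A|\le k$. Lemma~\ref{lem:hybrid} gives $N\varepsilon\Pone(\cC)(1\wedge\inf_\cC W_A)\le C$. Since $N\varepsilon\to\infty$ and $W_A$ is monotone, the value of $W_A$ at $y=(N^{z_l})_l$ is at most $CN^{\beta-1}$. This has two consequences. First, $b_A\le b$ and \eqref{eq:exponent} give
\begin{equation}\label{eq:slack}
\Delta(z)-\beta+(|A|-1)\sigma-\sum_{l\in A}z_l\le\beta-1 .
\end{equation}
Second, throughout $\cC$ we have $W_A\le CN^{\beta-1+n\delta}\le\eta$.

Assign each hard cell to the set $J$ that indexes the $k$ smallest coordinates of its corner, breaking ties by index. Let $\cB_J$ be the union of the cells assigned to $J$. Fix $J$ until Appendix~\ref{app:finish}, and define
\[
\cG\equiv\{p:W_A(p)\le\eta\text{ for all nonempty }A\subseteq J\},
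\qquad\varphi\equiv f_{[n]}\one_\cG .
\]
By the second consequence above, $\cB_J\subseteq\cG$.

Let $\Pi_A$ be the operator that integrates out the coordinates in $A$ against the uniform law. Write $\Pi_j\equiv\Pi_{\{j\}}$ and $\nabla_A\equiv\prod_{j\in A}(\mathrm{id}-\Pi_j)$. For nonempty $A\subseteq J$, the function $W_A$ does not involve the coordinates in $A$, so $\Pi_A\varphi\le f_{[n]\setminus A}\one\{W_A\le\eta\}$. Using $b_A\le b$, Lemma~\ref{lem:hybrid} and Markov's inequality, we obtain
\begin{gather}
\varepsilon K^{|A|-1}\Pi_A\varphi\le\eta b,\label{eq:pointwise}\\
\varepsilon^2\int\frac{(\Pi_A\varphi)^2}b\le\varepsilon\,\E_1[1\wedge W_A]\le\frac{CI_N}N,
\qquad
\varepsilon\Pone(\cG^c)\le\frac{CI_N}{N\eta}.\label{eq:moments}
\end{gather}

\subsection{Forging one row}
Each study $j\in J$ will hold a share $v_j\in\Z_L$, where $L$ is a sufficiently large power of two. An \emph{instruction} specifies a law for each coordinate $p_j$ of a row. This law may depend on $v_j$ if $j\in J$, and on no other share. Given the instruction and the shares, the coordinates are drawn independently. For $g\in\Z_K$, write
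\[
\chi\equiv\one\Big\{\sum_{j\in J}v_j=g\pmod K\Big\}.
\]

\begin{lemma}[A secret-shared row]\label{lem:row}
For each $g\in\Z_K$ there is a distribution on instructions, not depending on the shares, with the following properties.
\begin{enumerate}[(a)]
\item For fixed shares, the row has density $b+\varepsilon\chi\nabla_J\varphi$ after averaging over the instruction.
\item Certain instructions are called null. Under each of them, and for each $j\in J$, the coordinate $p_j$ is exactly uniform when $v_j$ is uniform.
\item A row may be marked, depending on its instruction and the shares. Only rows with null instructions are marked. Marked rows have sub-density $\varepsilon\chi\varphi^\star$, where $\varphi^\star$ depends on neither $g$ nor the shares, and
\[
(1-k/K)f_{[n]}\one_{\cB_J}\le\varphi^\star\le f_{[n]}\one_{\cB_J}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We mix three kinds of instruction.

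\emph{Step 1: null instructions.} Let $\cC$ be a cell assigned to $J$, with corner $z$. Let $h_l$ be the density $f$ conditioned on $\cC_l$, and let $h_{J^c}\equiv\prod_{l\notin J}h_l(p_l)$. For $j\in J$, let $L_j$ be the smallest power of two that is at least $K\vee\sup h_j$. Then $K$ divides $L_j$, and $L_j\le N^{(\sigma\vee z_j)+\delta+o(1)}$. We take $L$ to be a multiple of all the $L_j$, over all cells.

Draw keys $a\in\prod_{j\in J}\Z_{L_j}$ uniformly, subject to $\sum_ja_j=g\pmod K$. A study $l\notin J$ draws from $h_l$. A study $j\in J$ draws from $h_j$ if $v_j=a_j\pmod{L_j}$, and from the density $(L_j-h_j)/(L_j-1)$ otherwise. In both cases its density is
\[
1+c_j\,\frac{h_j-1}{L_j-1},\qquad c_j\equiv L_j\one\{v_j=a_j\ (\mathrm{mod}\ L_j)\}-1 .
\]
For fixed keys, $c_j$ has mean zero over $v_j$. This proves (b).

Now fix the shares and average over the keys. Any proper subset of the keys is independent and uniform, so $\prod_{j\in A}c_j$ has mean zero for $\emptyset\ne A\subsetneq J$. All the keys match with probability $K\chi/\prod_jL_j$. Hence $\prod_{j\in J}(1+c_j)$ has mean $K\chi$, and $\prod_{j\in J}c_j$ has mean $K\chi-1$. Give these instructions the total weight
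\[
\omega\equiv\frac{\varepsilon\Pone(\cC)}K\prod_{j\in J}(L_j-1).
\]
Since $\nabla_J(f_{[n]}\one_\cC)=\Pone(\cC)h_{J^c}\prod_{j\in J}(h_j-1)$, they contribute the sub-density
\begin{equation}\label{eq:nullgadget}
\varepsilon\chi\nabla_J(f_{[n]}\one_\cC)+R_\cC,
\qquad
R_\cC\equiv\omega h_{J^c}-\frac\varepsilon K\nabla_J(f_{[n]}\one_\cC).
\end{equation}
Mark the row if all the keys match. The marked part of \eqref{eq:nullgadget} is $\varepsilon\chi\prod_{j\in J}(1-1/L_j)f_{[n]}\one_\cC$. Summing over the cells assigned to $J$ gives (c).

The remainder $R_\cC$ does not depend on the shares. Since $|h_j-1|\le L_j-1$, it satisfies $|R_\cC|\le2\omega h_{J^c}$. We claim that this is $o(1)\,b$, uniformly in $p$. The $u-1$ largest coordinates of $z$ lie outside $J$, so wherever $h_{J^c}>0$ we have $b\ge N^{\sum_lz_l-\Delta(z)+o(1)}$. At such points,
\[
\log_N\frac{\omega h_{J^c}}b\le\Delta(z)-\beta-\sigma+\sum_{j\in A}(\sigma-z_j)+n\delta+o(1),
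\qquad A\equiv\{j\in J:z_j\le\sigma\}.
\]
If $A\ne\emptyset$, then \eqref{eq:slack} bounds the right side by $\beta-1+n\delta+o(1)$, which has a negative limit. If $A=\emptyset$, then $\sigma<z_j\le\lambda$ for $j\in J$, which forces $\sigma=\gamma$. The right side then has a negative limit because the cell is hard. This proves the claim.

\emph{Step 2: instructions for the other signals.} Let $\varphi'\equiv\varphi-f_{[n]}\one_{\cB_J}\ge0$. Draw a point $y$ with density proportional to $\varphi'$. Independently, draw $a$ uniformly from the $K^{k-1}$ elements of $\Z_K^J$ that sum to $g$. A study $l\notin J$ reports $y_l$. A study $j\in J$ reports $y_j$ if $v_j=a_j\pmod K$, and a fresh uniform variable otherwise. With total weight $\varepsilon K^{k-1}\int\varphi'$, these instructions contribute
\[
\varepsilon\sum_a\prod_{j\in J}\big(\Pi_j+\one\{v_j=a_j\ (\mathrm{mod}\ K)\}\nabla_{\{j\}}\big)\varphi'
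=\varepsilon\chi\nabla_J\varphi'+R',
\]
where
\[
R'\equiv\varepsilon\sum_{\emptyset\ne A\subseteq J}K^{|A|-1}\nabla_{J\setminus A}\Pi_A\varphi' .
\]
Here we used that exactly $K^{|A|-1}$ key vectors agree with the shares outside a nonempty set $A$. Again the remainder does not depend on the shares. Expanding $\nabla_{J\setminus A}$ and applying \eqref{eq:pointwise} to the supersets of $A$ gives $|R'|\le3^n\eta b$.

\emph{Step 3: background instructions.} For large $N$, the function $b-R'-\sum_\cC R_\cC$ is non-negative, and it does not depend on the shares. With weight equal to its integral, draw a point $y$ from its normalization and instruct every study $l$ to report $y_l$.

The three contributions add up to $b+\varepsilon\chi\nabla_J\varphi$. This function integrates to one, so the weights sum to one, and (a) follows.
\end{proof}

\subsection{Comparing forged and genuine strata}
In the model, mark each replicated feature independently with probability $\varphi^\star/f_{[n]}$, evaluated at its row. Let $\mu$ be the joint law of a row and its mark in an enriched stratum. Let $\widetilde\mu$ be the corresponding law in Lemma~\ref{lem:row} when $\chi=1$.

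\begin{lemma}[Likelihood ratio of a forged stratum]\label{lem:lr}
For large $N$, the ratio $d\widetilde\mu^{\otimes N}/d\mu^{\otimes N}$ exceeds $e^\tau$ with $\widetilde\mu^{\otimes N}$-probability at most $m^{-2}$.
\end{lemma}

\begin{proof}
The marked parts of $\mu$ and $\widetilde\mu$ both have density $\varepsilon\varphi^\star$. The unmarked part of $\mu$ has density
\[
(1-\varepsilon)b+\varepsilon(f_{[n]}-\varphi^\star)\ge b/2+\varepsilon f_{[n]}\one_{\cG^c}.
\]
The unmarked density of $\widetilde\mu$ minus that of $\mu$ equals
\[
\varepsilon b-\varepsilon f_{[n]}\one_{\cG^c}+\varepsilon\sum_{\emptyset\ne A\subseteq J}(-1)^{|A|}\Pi_A\varphi .
\]
Write $d\widetilde\mu/d\mu=1+\zeta$. Then $\E_\mu\zeta=0$, and $\zeta\le C\eta$ by \eqref{eq:pointwise}.

Since $\int b_{\{n\}}\le1$, we have $\Pone(\Lambda_{\{n\}}<1/2)\le1/2$, and therefore $N\varepsilon^2\le4I_N$. Together with \eqref{eq:moments}, this gives
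\[
\E_\mu\zeta^2\le C\Big(\varepsilon^2+\varepsilon\Pone(\cG^c)+\sum_{\emptyset\ne A\subseteq J}\varepsilon^2\int\frac{(\Pi_A\varphi)^2}b\Big)\le\frac{CsI_N}N .
\]
Because $s\zeta\le C$, we have $(1+\zeta)^s\le e^{s\zeta}\le1+s\zeta+Cs^2\zeta^2$. The $(s-1)$th moment of the likelihood ratio under $\widetilde\mu^{\otimes N}$ is thus
\[
\big(\E_\mu(1+\zeta)^s\big)^N\le\exp(Cs^3I_N)=m^{o(1)},
\]
where the last step uses $I_N(\log N)^2\to0$. By Markov's inequality, the probability in question is at most $e^{-(s-1)\tau}m^{o(1)}\le m^{-3+o(1)}$.
\end{proof}

A \emph{block} is a collection of $K$ strata labeled by $\Z_K$. Let $Q$ be the law of its rows and marks when one uniformly chosen stratum follows $\mu^{\otimes N}$ and the others are ordinary. Define $\widetilde Q$ in the same way from $\widetilde\mu^{\otimes N}$. By Lemma~\ref{lem:lr}, the minimum of the measures $Q$ and $e^{-\tau}\widetilde Q$ has mass at least $e^{-\tau}-m^{-2}$. Subtract this minimum from $Q$ and normalize, obtaining a probability law $Q'$. Then, in total variation distance,
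\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\big(Q,\ e^{-\tau}\widetilde Q+(1-e^{-\tau})Q'\big)\le m^{-2}.
\end{equation}

\subsection{Forging the whole data set}
The forgery has a hidden stage, followed by $n$ independent studies.

In the hidden stage, choose $M$ disjoint labeled blocks uniformly at random. This is possible because $K\le G$. Draw the rows outside these blocks from $b$, and fix them. Independently for each block, declare it \emph{live} with probability $e^{-\tau}$ and \emph{frozen} otherwise. For a frozen block, draw the rows and marks from $Q'$, and fix them. For a live block, draw an independent instruction for every row by Lemma~\ref{lem:row}, with $g$ equal to the label of its stratum. Declare $H_{ij}$ true exactly when row $i$ has a null instruction and $j\in J$. Since $|J|=k$, every row with a null instruction has a true PC null.

Next, each study $j\in J$ draws its own independent uniform share for each live block. Every study then generates its column with its own randomness, following the instructions and copying the fixed entries.

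Given the hidden stage, the columns are independent, and the null $p$-values are uniform by Lemma~\ref{lem:row}(b). The forgery is therefore a mixture of admissible configurations, and a robust procedure has $\FDR\le q$ under it.

In a live block, the sum of the shares is uniform modulo $K$. By Lemma~\ref{lem:row}, the rows and marks of the block have law $\widetilde Q$. The model itself can be generated by choosing blocks in the same way and drawing each from $Q$, because the resulting set $\cE$ is uniform. By \eqref{eq:tv}, the model and the forgery can be coupled so that their blocks, $p$-values and marks agree with probability at least $1-Mm^{-2}\ge1-1/m$.

\subsection{Completing the proof}\label{app:finish}
There are at most $\kappa-1$ sets $J$ to which a hard cell is assigned. If $\xi$ is constant, there is only one cell, and hence at most one such set. Couple the forgeries for all these sets to a single draw from the model. Run a robust procedure on every data set with the same auxiliary randomness. With probability $1-o(1)$, all the runs return the same set $\cR$.

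Let $\cW_J$ be the set of features that are marked for $J$ in the model and lie in live blocks of the $J$th forgery. These features are replicated in the model. When the coupling succeeds, they are PC nulls in that forgery. Hence $\E[|\cR\cap\cW_J|/(|\cR|\vee1)]\le q+o(1)$. Put $\cW\equiv\bigcup_J\cW_J$. By \eqref{eq:count} and $\FDR$ control in the model,
\begin{equation}\label{eq:final}
\E\left[\frac{|\cR\cap\cW|}{|\cI|\vee1}\right]\le\kappa q+o(1).
\end{equation}

A replicated feature outside $\cW$ is of one of three kinds.
\begin{itemize}
\item Its row is outside $\cB$. The expected fraction of such features in $\cI$ is at most $\Pone(\cB^c)$.
\item Its row is in some $\cB_J$, but it is not marked for $J$. The expected fraction is at most $k/K=o(1)$.
\item It is marked for some $J$ and lies in a frozen block of that forgery. With probability $1-o(1)$, every enriched stratum holds between $N\varepsilon/2$ and $2N\varepsilon$ replicated features. Each block has exactly one enriched stratum, and is frozen with probability at most $\tau$. So the expected fraction is at most $4\tau+o(1)$ for each $J$.
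\end{itemize}

All the error terms are uniform over robust procedures. Combining these bounds with \eqref{eq:hard} and \eqref{eq:final} gives
\[
\limsup_N\Pow_N(q)\le\overline\Psi(\beta+\gamma-n\delta)+n\delta+4\kappa\tau+\kappa q .
\]
Let $\tau\to0$ and $\delta\to0$. Since $\overline\Psi$ is left-continuous, this proves Theorem~\ref{thm:main}(ii). \qed

\end{document}
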